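\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bg}{\mathbf g}
\newcommand{\bc}{\mathbf c}
\newcommand{\bw}{\mathbf w}
\newcommand{\sig}{\overline\sigma}
\newcommand{\thbar}{\overline\theta}
\newcommand{\thmix}{\widetilde\theta}
\newcommand{\thhat}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
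\DeclareMathOperator{\dist}{dist}

\title{A Short Analysis of Upper Confidence Primal-Dual Learning\\ for CMDP with Adversarial Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in episodic constrained Markov decision processes (CMDPs) with adversarial losses, stochastic constraints and an unknown transition model. Qiu, Wei, Yang, Ye and Wang (2020) showed that their upper confidence primal-dual algorithm has regret and constraint violation $\widetilde{\mathcal O}(L|\cS|\sqrt{|\cA|T})$ with high probability over $T$ episodes of length $L$. We give a short, self-contained proof of this theorem for the same algorithm, parameters and assumptions. One inequality, valid on every interval of episodes, bounds both the dual multipliers and the regret. The violation bound follows by comparing each iterate with a projection that has not seen the latest constraint sample. The proof needs no stochastic drift lemma, no bound on the path length of the iterates and no count of the epochs.
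\end{abstract}

\section{Introduction}

A constrained Markov decision process models an agent that minimizes a loss while keeping several other costs within budget. In the online version, the agent learns the transition model from its own trajectories, and it sees the losses and costs of an episode only after acting. Primal-dual methods handle the budgets by attaching a multiplier to each of them. The hard step in their analysis is to show that the multipliers stay small.

\citet{qiu2020} carried out this step for adversarial losses and stochastic constraints. Their upper confidence primal-dual (UCPD) algorithm attains $\widetilde{\mathcal O}(L|\cS|\sqrt{|\cA|T})$ regret and violation. Their proof estimates the expected drift of the multipliers over each window of $\sqrt T$ episodes, through a case analysis of the dual function of that window. It conditions on the validity of all confidence sets and then removes the conditioning. Two lemmas of \citet{yu2017}, an exponential-moment drift lemma and a tail bound for supermartingales with occasional large increments, turn this estimate into a regret bound. The violation bound further requires the path length of the iterates, which is estimated separately within and between epochs, and a bound on the number of epochs.

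The purpose of this paper is to prove the same theorem without these steps. We rely on three observations. \textbf{(1)} The assumption on Lagrange multipliers provides, for every nonnegative unit vector $u$, a policy whose constraint slack is at least $\sig u$. After this, dual functions play no role. \textbf{(2)} Just before the multiplier vector first leaves a large ball, it stays large in one direction $u$ for many episodes. Comparing the algorithm with the policy for $u$ on those episodes gives a contradiction. The same comparison, made with the optimal policy on all episodes, is the regret bound. \textbf{(3)} The multipliers are charged for the next iterate, while the violation is charged for the current one. For the mean constraints the difference telescopes, and the rest is a martingale up to a small error. It therefore does not matter how far the iterates move or how often the confidence set changes.

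Beyond elementary convexity, we use only Pinsker's inequality and the Hoeffding--Azuma inequality in its scalar and Euclidean forms. No lemma of \citet{qiu2020} is assumed.

\section{Related Work}

For adversarial MDPs with unknown transitions and no constraints, \citet{neu2012} and \citet{rosenberg2019} combine online learning with the confidence sets of \citet{jaksch2010}. Lemmas~\ref{lem:conf} and~\ref{lem:est} below are their results, with essentially their arguments. We include the proofs for completeness.

The multiplier update of UCPD comes from the drift-plus-penalty method for constrained online convex optimization \citep{neely2017,yu2017,wei2019}. Lemma~\ref{lem:interval} is the basic inequality of that method, and a version of it appears in \citet{qiu2020}. For stochastic constraints, this line of work usually controls the multipliers by a multi-step drift lemma \citep{yu2017,wei2019,kim2023}.

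The closest precedent for our multiplier bound is Theorem~2 of \citet{neely2017}, from which we take the idea of looking back from the first crossing of a threshold. That theorem assumes a single point that is strictly feasible for \emph{every} realized constraint function. \citet{castiglioni2023} and \citet{germano2023} bound multipliers through regret on intervals, and they allow stochastic constraints. The latter work treats CMDPs with a different algorithm, and obtains the $\sqrt T$ rate when the Slater margin is at least $T^{-1/8}L\sqrt{20I}$, where $I$ is the number of constraints. What we add to this approach is a comparator that depends on the direction of the crossing, which gives the required dependence on $L$ and none on $I$, together with observation \textbf{(3)}. The proof of the latter adapts the leave-one-out stability argument of learning theory \citep{bousquet2002}.

Other recent works change the algorithm. \citet{stradi2024} put optimistic estimates of the constraints into the decision set. \citet{yu2026a} and \citet{yu2026b} avoid Slater's condition by means of a regularized dual update and an exponential Lyapunov function. These results do not give bounds for UCPD, and we know of no proof of the theorem of \citet{qiu2020} besides the original one.

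\section{Problem Formulation}

The finite state space is a disjoint union of layers, $\cS=\cS_0\cup\dots\cup\cS_L$, where $\cS_0$ and $\cS_L$ are singletons. The action space $\cA$ is finite. For $s\in\cS_k$ with $k<L$, the unknown transition law $P(\cdot|s,a)$ is supported on $\cS_{k+1}$. Let $\cX:=\bigcup_{k<L}\cS_k\times\cA\times\cS_{k+1}$, and note that $L<|\cS|$ and $|\cX|\le|\cS|^2|\cA|$.

For $\theta\in\R^{\cX}$, write $\theta(s,a):=\sum_{s'}\theta(s,a,s')$ and $\theta(s):=\sum_a\theta(s,a)$. Let $\Theta$ be the set of all $\theta$ such that
\begin{itemize}
\item[(a)] $\theta$ is a probability distribution on each layer $\cS_k\times\cA\times\cS_{k+1}$, so that $\|\theta\|_1=L$;
\item[(b)] $\theta(s')=\sum_{s,a}\theta(s,a,s')$ for every $s'\in\cS_1\cup\dots\cup\cS_{L-1}$.
\end{itemize}
The occupancy measures of policies under $P$ form the polytope
\[
\Delta:=\{\theta\in\Theta:\ \theta(s,a,s')=\theta(s,a)P(s'|s,a)\text{ on }\cX\}.
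\]

Let $\cF^t$ be the history of the first $t$ episodes. In episode $t$ the learner chooses a policy $\pi_t$, with occupancy measure $\thbar^t\in\Delta$. Given $\cF^{t-1}$, a path $(s^t_0,a^t_0,\dots,s^t_L)$ is drawn according to $\pi_t$ and $P$. The learner then sees an arbitrary loss $f^t\in\R^\cX$ and constraint functions $g^t_1,\dots,g^t_I\in\R^\cX$, where $I\ge1$. The constraint functions are fresh samples from a fixed distribution with means $g_1,\dots,g_I$. We use only that
\begin{equation}\label{eq:mean}
\E[g_i^t\mid \cF^{t-1},\text{ the path of episode }t]=g_i .
\end{equation}
Define the linear maps $\bg^t(v):=(\ip{g_i^t}{v})_{i\le I}$ and $\bg(v):=(\ip{g_i}{v})_{i\le I}$, and let $\bc\in\R^I$ be the vector of budgets. Inequalities between vectors and the positive part $[\cdot]_+$ are entrywise.

\begin{assumption}\label{as:basic}
Some $\theta\in\Delta$ satisfies $\bg(\theta)\le\bc$. Moreover $\|\bc\|_1\le L$, and $\|f^t\|_\infty\le1$ and $\sum_i\|g_i^t\|_\infty\le1$ for all $t$.
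\end{assumption}

It follows that for all $v\in\R^\cX$, $\eta\in\R^I$ and $\theta\in\Theta$,
\begin{equation}\label{eq:bounds}
\|\bg^t(v)\|_2\le\|v\|_1,\qquad \Big\|\sum_i\eta_ig_i^t\Big\|_\infty\le\|\eta\|_2,\qquad \|\bg^t(\theta)-\bc\|_2\le2L .
\end{equation}
By Jensen's inequality, the means obey the same bounds. Let $\thbar^*$ minimize $\sum_{t=1}^T\ip{f^t}{\theta}$ over $\theta\in\Delta$ subject to $\bg(\theta)\le\bc$. The two performance measures are
\[
\mathrm{Regret}(T):=\sum_{t=1}^T\ip{f^t}{\thbar^t-\thbar^*},\qquad
\mathrm{Violation}(T):=\bigg\|\bigg[\sum_{t=1}^T\big(\bg^t(\thbar^t)-\bc\big)\bigg]_+\bigg\|_2 .
\]

\section{The UCPD Algorithm}

We recall the algorithm of \citet{qiu2020}, indexing all quantities by episode. The episodes are grouped into epochs. Let $N_t(s,a)$ count the visits to $(s,a)$ before the epoch that contains episode $t$, and let $n_t(s,a)$ count the visits in that epoch before episode $t$. An epoch ends after the first episode at which the count of some pair within the epoch is at least its count before the epoch. We need only that the epoch of episode $t$ is determined by the earlier paths, and that
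\begin{equation}\label{eq:epoch}
n_t(s,a)<\max\{1,N_t(s,a)\}\qquad\text{for all }t,s,a .
\end{equation}
Let $\widehat P_t(\cdot|s,a)$ be the empirical distribution of the next state over the first $N_t(s,a)$ visits, or zero if $N_t(s,a)=0$. For $s\in\cS_k$ with $k<L$, and $\zeta\in(0,1/4]$, put
\begin{gather*}
\varepsilon_t(s,a):=\sqrt{\frac{2|\cS_{k+1}|\log[(T+1)|\cS||\cA|/\zeta]}{\max\{1,N_t(s,a)\}}},\\
\Delta_t:=\big\{\theta\in\Theta:\ \|\theta(s,a,\cdot)-\theta(s,a)\widehat P_t(\cdot|s,a)\|_1\le\theta(s,a)\,\varepsilon_t(s,a)\text{ for all }s,a\big\}.
\end{gather*}
If $N_t(s,a)=0$, then $\varepsilon_t(s,a)>1$ and the condition at $(s,a)$ is vacuous.

\begin{lemma}\label{lem:conf}
Let $\cE$ be the event that $\|P(\cdot|s,a)-\widehat P_t(\cdot|s,a)\|_1\le\varepsilon_t(s,a)$ for all $s,a$ and all $t\le T+1$. Then $\Pr(\cE)\ge1-\zeta$. On $\cE$ we have $\Delta\subseteq\Delta_t$ for all $t\le T+1$.
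\end{lemma}

\subsection{Computing Optimistic Policies}

Algorithm~\ref{alg} uses the divergence $D(\theta,\theta'):=\sum_{x\in\cX}\theta(x)\log(\theta(x)/\theta'(x))$. On $\Theta$ it coincides with the unnormalized Kullback--Leibler divergence.

\begin{algorithm}[ht]
\caption{UCPD mirror descent \citep{qiu2020}}\label{alg}
\begin{algorithmic}[1]
\State Let $\bQ(1)=0\in\R^I$, and let $\theta^1\in\Delta_1=\Theta$ be uniform on each layer.
\For{$t=1,\dots,T$}
\State Play $\pi_t(a|s)=\theta^t(s,a)/\theta^t(s)$. Observe the path, $f^t$ and $g^t_1,\dots,g^t_I$, and form $\Delta_{t+1}$.
\State Set $\thmix^t=(1-\lambda)\theta^t+\lambda\theta^1$ and $h^t=Vf^t+\sum_iQ_i(t)g_i^t$.
\State Set $\theta^{t+1}=\argmin_{\theta\in\Delta_{t+1}}\ \ip{h^t}{\theta}+\alpha D(\theta,\thmix^t)$.
\State Set $\bQ(t+1)=[\bQ(t)+\bg^t(\theta^{t+1})-\bc]_+$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each $\Delta_t$ is compact and convex. It contains a strictly positive point, given by the uniform policy and a transition law of full support within $\varepsilon_t$ of $\widehat P_t$. Fix $h\in\R^\cX$ and a strictly positive $y\in\Theta$. Since $r\log r$ has slope $-\infty$ at $r=0$, the unique minimizer $\theta^+$ of $\ip h\cdot+\alpha D(\cdot,y)$ over $\Delta_t$ is strictly positive. Its optimality condition $\ip{h+\alpha\log(\theta^+/y)}{z-\theta^+}\ge0$ can be rewritten as
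\begin{equation}\label{eq:three}
\ip{h}{\theta^+-z}\le\alpha\big[D(z,y)-D(z,\theta^+)-D(\theta^+,y)\big]\qquad\text{for all }z\in\Delta_t .
\end{equation}
Pinsker's inequality on each layer and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pinsker}
D(\theta,\theta')\ge\|\theta-\theta'\|_1^2/(2L)\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}

\section{Main Results}

Let $\overline f^{\,t}$ be the average of $\sqrt T$ consecutive losses starting from $f^t$. Its dual function is
\[
q_t(\eta):=\min_{\theta\in\Delta}\ \ip{\overline f^{\,t}}{\theta}+\ip{\eta}{\bg(\theta)-\bc},\qquad\eta\in\R^I_+ .
\]
The next assumption collects the hypotheses that the main theorem of \citet{qiu2020} places on these functions.

\begin{assumption}\label{as:dual}
There are constants $B,\sig,\overline\vartheta>0$ such that the following holds for each $t\le T$. The set $\cV_t^*$ of maximizers of $q_t$ over $\R^I_+$ is nonempty, its elements have Euclidean norm at most $B$, and
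\[
\max q_t-q_t(\eta)\ge\sig\,\dist(\eta,\cV_t^*)\qquad\text{whenever }\eta\in\R^I_+\text{ and }\dist(\eta,\cV_t^*)\ge\overline\vartheta .
\]
\end{assumption}

We use this assumption for a single $t$, and only through the following consequence.

\begin{lemma}\label{lem:slack}
For every $u\in\R^I_+$ with $\|u\|_2=1$, there is $\theta_u\in\Delta$ with $\bg(\theta_u)-\bc\le-\sig u$. In particular, $\sig\le2L$.
\end{lemma}

\begin{remark}
The choice $u=(1,\dots,1)/\sqrt I$ gives Slater's condition with margin $\sig/\sqrt I$. This agrees with the classical link between bounded multipliers and constraint qualifications \citep{gauvin1977}. Working with that one Slater point would cost a factor $\sqrt I$, which is why we let $u$ vary.
\end{remark}

\begin{theorem}\label{thm:main}
Let $T\ge4$, $|\cA|\ge2$ and $\zeta\in(0,1/4]$, and put $\Lambda:=\log(2T|\cS|^2|\cA|/\zeta)$. Under Assumptions~\ref{as:basic} and~\ref{as:dual}, Algorithm~\ref{alg} with $\alpha=LT$, $V=L\sqrt T$ and $\lambda=1/T$ satisfies, with probability at least $1-4\zeta$,
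\begin{align*}
\mathrm{Regret}(T)&\le10L|\cS|\sqrt{|\cA|T\Lambda}+440\,L^2\Lambda\sqrt T/\sig,\\
\mathrm{Violation}(T)&\le10L|\cS|\sqrt{|\cA|T\Lambda}+250\,L^2\sqrt{T\Lambda}/\sig .
\end{align*}
\end{theorem}

\citet{qiu2020} assume that $T\ge|\cS||\cA|$ with $|\cS|,|\cA|>1$, that $\zeta\le1/(4+8L/\sig)$, and that $\sig$ is an absolute constant. These conditions imply ours. Since $L\le|\cS|$, both bounds are then $\mathcal O\big(L|\cS|\sqrt{|\cA|T}\log(T|\cS||\cA|/\zeta)\big)$. Thus Theorem~\ref{thm:main} contains their main theorem. It also lowers the power of the logarithm in the regret from $3/2$ to $1$, and its bounds do not involve $B$ or $\overline\vartheta$.

\section{Theoretical Analysis}

This section states the remaining lemmas and derives Theorem~\ref{thm:main} from them. Every lemma is proved in the supplementary material. We work under the hypotheses of the theorem and set
\[
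R:=L\sqrt{2T\Lambda},\qquad \tau:=\lceil10R/\sig\rceil,\qquad \omega:=4L\tau .
\]
Since $\Lambda\ge\log256>5$ and $\sig\le2L$, we have
\begin{equation}\label{eq:scales}
2L\le V\le R,\qquad 20R\le\omega\le44LR/\sig .
\end{equation}

\subsection{Proof of Regret Bound}\label{sec:regret}

The first lemma bounds the cost of not knowing $P$.

\begin{lemma}\label{lem:est}
With probability at least $1-2\zeta$, the event $\cE$ holds and
\[
\sum_{t=1}^T\|\theta^t-\thbar^t\|_1\le\Gamma:=10L|\cS|\sqrt{|\cA|T\Lambda}.
\]
\end{lemma}

By an \emph{interval} we mean a set $J=\{t_1,\dots,t_2-1\}$ with $1\le t_1<t_2\le T+1$.

\begin{lemma}\label{lem:interval}
On $\cE$, every interval $J$ and every $\theta\in\Delta$ satisfy
\[
V\sum_{t\in J}\ip{f^t}{\theta^t-\theta}+\frac{\|\bQ(t_2)\|_2^2-\|\bQ(t_1)\|_2^2}{2}\le R^2+\sum_{t\in J}\ip{\bQ(t)}{\bg^t(\theta)-\bc}.
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
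With probability at least $1-\zeta$, for all $\theta\in\Delta$ and all intervals $J$ on which $\|\bQ(t)\|_2\le\omega$,
\[
\sum_{t\in J}\ip{\bQ(t)}{\bg^t(\theta)-\bg(\theta)}\le4\omega R .
\]
\end{lemma}

Let $\cE'$ be the intersection of the events in Lemmas~\ref{lem:est} and~\ref{lem:noise}, so that $\Pr(\cE')\ge1-3\zeta$. Call an interval $J$ \emph{admissible} if $\|\bQ(t)\|_2\le\omega$ for all $t\in J$ and $\|\bQ(t_1)\|_2\le\|\bQ(t_2)\|_2$. Lemmas~\ref{lem:interval} and~\ref{lem:noise} give our central inequality: on $\cE'$, for all admissible $J$ and all $\theta\in\Delta$,
\begin{equation}\label{eq:key}
V\sum_{t\in J}\ip{f^t}{\theta^t-\theta}\le R^2+4\omega R+\sum_{t\in J}\ip{\bQ(t)}{\bg(\theta)-\bc}.
\end{equation}
Because this holds simultaneously for all such $J$ and $\theta$, both may be chosen in hindsight. Applied to the $\tau$ episodes before $\|\bQ(t)\|_2$ first exceeds $\omega$, it shows that there is no such time.

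\begin{lemma}\label{lem:Q}
On $\cE'$, we have $\|\bQ(t)\|_2\le\omega$ for all $t\le T+1$.
\end{lemma}

\begin{proof}[Proof of the Regret Bound in Theorem~\ref{thm:main}]
Since $\|f^t\|_\infty\le1$,
\[
\mathrm{Regret}(T)\le\underbrace{\sum_{t=1}^T\|\thbar^t-\theta^t\|_1}_{\text{Term (I)}}+\underbrace{\sum_{t=1}^T\ip{f^t}{\theta^t-\thbar^*}}_{\text{Term (II)}} .
\]
On $\cE'$, Term (I) is at most $\Gamma$. The interval $\{1,\dots,T\}$ is admissible by Lemma~\ref{lem:Q} and $\bQ(1)=0$. Apply \eqref{eq:key} to it with $\theta=\thbar^*$. The last sum in \eqref{eq:key} is nonpositive, because $\bQ(t)\ge0$ and $\bg(\thbar^*)\le\bc$. Hence, by \eqref{eq:scales},
\[
\text{Term (II)}\le5\omega R/V=5\omega\sqrt{2\Lambda}\le440L^2\Lambda\sqrt T/\sig .\qedhere
\]
\end{proof}

\subsection{Proof of Constraint Violation Bound}\label{sec:violation}

The multipliers accumulate $\bg^t(\theta^{t+1})$, whereas the policy in episode $t$ comes from $\theta^t$. The last lemma accounts for this lag.

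\begin{lemma}\label{lem:lag}
With probability at least $1-\zeta$,
\[
\bigg\|\sum_{t=1}^T\bg^t(\theta^t-\theta^{t+1})\bigg\|_2\le8R+2\max_{t\le T}\|\bQ(t)\|_2 .
\]
\end{lemma}

\begin{remark}
The number of epochs never enters our proof. Theorem~\ref{thm:main} therefore also holds for the doubling rule of \citet{jaksch2010}, and when the confidence set is refreshed after every episode, since both satisfy \eqref{eq:epoch}. This matters for the rule as printed in \citet{qiu2020}: read literally, it ends an epoch after every episode for as long as some pair is unvisited.
\end{remark}

\begin{proof}[Proof of the Constraint Violation Bound in Theorem~\ref{thm:main}]
The multiplier update gives $\bg^t(\theta^{t+1})-\bc\le\bQ(t+1)-\bQ(t)$. Summing over $t$, we obtain
\[
\sum_{t=1}^T\big(\bg^t(\thbar^t)-\bc\big)\le\underbrace{\sum_{t=1}^T\bg^t(\thbar^t-\theta^t)}_{\text{Term (III)}}+\underbrace{\sum_{t=1}^T\bg^t(\theta^t-\theta^{t+1})}_{\text{Term (IV)}}+\;\bQ(T+1).
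\]
With probability at least $1-4\zeta$, both $\cE'$ and the event of Lemma~\ref{lem:lag} hold. The regret bound then holds too. By \eqref{eq:bounds} and Lemmas~\ref{lem:est}, \ref{lem:Q} and~\ref{lem:lag}, the three vectors on the right have norms at most $\Gamma$, $8R+2\omega$ and $\omega$. Since $v\le v'$ implies $\|[v]_+\|_2\le\|v'\|_2$, we conclude from \eqref{eq:scales} that
\[
\mathrm{Violation}(T)\le\Gamma+4\omega\le\Gamma+250L^2\sqrt{T\Lambda}/\sig .\qedhere
\]
\end{proof}

\section{Conclusion}

We have reproved the $\widetilde{\mathcal O}(L|\cS|\sqrt{|\cA|T})$ regret and violation bounds of UCPD. The multiplier bound and the regret bound are two cases of inequality~\eqref{eq:key}, and the violation bound needs one more martingale. The argument also shows that the guarantee does not depend on updating the confidence set lazily.

\newpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

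\section{Structure of the Constraints}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Suppose that no $\theta_u$ exists. Then the compact convex set $\{\bg(\theta)-\bc+\sig u:\theta\in\Delta\}$ is disjoint from the closed cone $-\R^I_+$. Strict separation gives a unit vector $\eta\ge0$ with
\[
m:=\min_{\theta\in\Delta}\ip{\eta}{\bg(\theta)-\bc}>-\sig\ip{\eta}{u}\ge-\sig .
\]
For $r\ge B+\overline\vartheta$ we have $\dist(r\eta,\cV_1^*)\ge r-B\ge\overline\vartheta$. By $\|\overline f^{\,1}\|_\infty\le1$ and Assumption~\ref{as:dual},
\[
-L+rm\le q_1(r\eta)\le\max q_1-\sig(r-B).
\]
Dividing by $r$ and letting $r\to\infty$ gives $m\le-\sig$, a contradiction. Finally, $\sig\le\|\bg(\theta_u)-\bc\|_2\le2L$ by \eqref{eq:bounds}.
\end{proof}

\section{Proofs of Lemma~\ref{lem:conf} and the Lemmas in Section~\ref{sec:regret}}

We use the Hoeffding--Azuma inequality in the form of \citet[Theorem~3.5]{pinelis1994}. If $X_1,\dots,X_T$ are martingale differences in a Euclidean space and $\|X_t\|_2\le\beta$ for all $t$, then for every $z>0$ we have $\Pr(\max_{n\le T}\|\sum_{t\le n}X_t\|_2\ge z)\le2e^{-z^2/(2T\beta^2)}$. Since $2e^{-\Lambda}\le\zeta/|\cX|$, it follows that
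\begin{equation}\label{eq:azuma}
\max_{n\le T}\Big\|\sum_{t\le n}X_t\Big\|_2\le\beta R/L\qquad\text{with probability at least }1-\zeta/|\cX| .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
We may generate the transitions from $(s,a)$ by reading an i.i.d.\ sequence with law $p=P(\cdot|s,a)$, one term per visit. Let $\widehat p_n$ be the empirical law of its first $n$ terms. Put $m=|\cS_{k+1}|$, where $s\in\cS_k$, and $\delta=\zeta/((T+1)|\cS||\cA|)\le1/4$. If $m=1$, then $\widehat p_n=p$. Otherwise we use $\|\widehat p_n-p\|_1=2\max_{U\subseteq\cS_{k+1}}(\widehat p_n(U)-p(U))$. Hoeffding's bound $\Pr(\widehat p_n(U)-p(U)>z)\le e^{-2nz^2}$ then gives
\[
\Pr\Big(\|\widehat p_n-p\|_1>\sqrt{2m\log(1/\delta)/n}\Big)\le2^m\delta^m\le\delta .
\]
Take a union bound over $(s,a)$ and $1\le n\le T$. The case $N_t(s,a)=0$ is trivial, and the inclusion $\Delta\subseteq\Delta_t$ on $\cE$ is immediate from the definitions.
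\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
Define $P_t(\cdot|s,a):=\theta^t(s,a,\cdot)/\theta^t(s,a)$ and $e_t(s,a):=\|(P_t-P)(\cdot|s,a)\|_1$, and let $Y_t:=\sum_{k<L}e_t(s^t_k,a^t_k)\in[0,2L]$. Since $\theta^t$ and $\thbar^t$ share the policy $\pi_t$,
\[
(\theta^t-\thbar^t)(s,a,s')=\big(\theta^t(s)-\thbar^t(s)\big)\pi_t(a|s)P_t(s'|s,a)+\thbar^t(s,a)\,(P_t-P)(s'|s,a).
\]
Let $d_k$ be the $\ell_1$ norm of $\theta^t-\thbar^t$ on layer $k$, and put $d_{-1}=0$. By (a) and (b), $\sum_{s\in\cS_k}|\theta^t(s)-\thbar^t(s)|\le d_{k-1}$. Hence $d_k\le d_{k-1}+\sum_{s\in\cS_k,a}\thbar^t(s,a)e_t(s,a)$, and so every $d_k$ is at most $\E[Y_t|\cF^{t-1}]$. By \eqref{eq:azuma} with $\beta=2L$, with probability at least $1-\zeta$,
\[
\sum_{t=1}^T\|\theta^t-\thbar^t\|_1\le L\sum_{t=1}^T\E[Y_t|\cF^{t-1}]\le L\Big(2R+\sum_{t=1}^TY_t\Big).
\]
Suppose that episode $t$ makes the $j$-th visit to $(s,a)\in\cS_k\times\cA$. Then $j=N_t(s,a)+n_t(s,a)+1\le2\max\{1,N_t(s,a)\}$ by \eqref{eq:epoch}. As $\theta^t\in\Delta_t$, on $\cE$ we get $e_t(s,a)\le2\varepsilon_t(s,a)\le4\sqrt{|\cS_{k+1}|\Lambda/j}$. The total visit counts $\nu(s,a)$ sum to $T$ on each layer. By $\sum_{j\le\nu}j^{-1/2}\le2\sqrt\nu$ and the Cauchy--Schwarz inequality,
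\[
\sum_{t=1}^TY_t\le8\sum_{k<L}\sum_{s\in\cS_k,a}\sqrt{|\cS_{k+1}|\Lambda\,\nu(s,a)}\le8\sum_{k<L}\sqrt{|\cS_k||\cS_{k+1}||\cA|T\Lambda}\le8|\cS|\sqrt{|\cA|T\Lambda}.
\]
The claim follows from $R\le|\cS|\sqrt{|\cA|T\Lambda}$ and Lemma~\ref{lem:conf}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interval}}

\begin{proof}
Define $\thmix^{T+1}$ by the same formula as the other $\thmix^t$. For each $t\le T$,
\begin{align*}
\ip{h^t}{\theta^{t+1}-\theta}&\le\alpha\big[D(\theta,\thmix^t)-D(\theta,\theta^{t+1})-D(\theta^{t+1},\thmix^t)\big],\\
\tfrac12\|\bQ(t+1)\|_2^2-\tfrac12\|\bQ(t)\|_2^2&\le\ip{\bQ(t)}{\bg^t(\theta^{t+1})-\bc}+2L^2,\\
V\ip{f^t}{\theta^t-\theta^{t+1}}&\le2\lambda LV+V\|\thmix^t-\theta^{t+1}\|_1\le\tfrac32L^2+\alpha D(\theta^{t+1},\thmix^t),\\
\alpha D(\theta,\thmix^{t+1})-\alpha D(\theta,\theta^{t+1})&\le\alpha L\log\tfrac1{1-\lambda}\le\tfrac{T}{T-1}L^2\le\tfrac32L^2 .
\end{align*}
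The first line is \eqref{eq:three}, which applies because $\theta\in\Delta_{t+1}$ on $\cE$. The second follows from $\|[v]_+\|_2\le\|v\|_2$ and \eqref{eq:bounds}. The third uses $\|\theta^t-\thmix^t\|_1\le2\lambda L$, then $2\lambda LV\le L^2$, the inequality $Vr\le L^2/2+\alpha r^2/(2L)$, and \eqref{eq:pinsker}. The fourth uses $\thmix^{t+1}\ge(1-\lambda)\theta^{t+1}$, as in the analysis of fixed share \citep{herbster1998}.

Put $\Phi_t:=\frac12\|\bQ(t)\|_2^2+\alpha D(\theta,\thmix^t)$. Since $\ip{h^t}{v}=V\ip{f^t}{v}+\ip{\bQ(t)}{\bg^t(v)}$, the four lines add up to
\[
V\ip{f^t}{\theta^t-\theta}+\Phi_{t+1}-\Phi_t\le5L^2+\ip{\bQ(t)}{\bg^t(\theta)-\bc}.
\]
Every entry of $\thmix^t$ is at least $\lambda/|\cX|\ge e^{-\Lambda}$, so $0\le\alpha D(\theta,\thmix^t)\le L^2T\Lambda$. Sum over $t\in J$ and use $5L^2T+L^2T\Lambda\le R^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
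The vector $\bQ(t)$ is $\cF^{t-1}$-measurable. By \eqref{eq:mean} and \eqref{eq:bounds}, for each $x\in\cX$ the variables
\[
X_t(x):=\mathbf 1\{\|\bQ(t)\|_2\le\omega\}\sum_iQ_i(t)\big(g_i^t(x)-g_i(x)\big)
\]
are martingale differences bounded by $2\omega$. Apply \eqref{eq:azuma} for every $x$, and write a sum over an interval as a difference of two initial sums. With probability at least $1-\zeta$, we get $\sum_{t\in J}X_t(x)\le4\omega R/L$ for all $x$ and all $J$. Now multiply by $\theta(x)\ge0$, sum over $x$, and use $\|\theta\|_1=L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Q}}

\begin{proof}
Suppose not, and let $t_2\le T+1$ be the first index with $\|\bQ(t_2)\|_2>\omega=4L\tau$. We have $\bQ(1)=0$, and $\|\bQ(t+1)-\bQ(t)\|_2\le2L$ by \eqref{eq:bounds}. Hence $t_1:=t_2-\tau\ge1$. The interval $J=\{t_1,\dots,t_2-1\}$ is admissible by the choice of $t_2$.

Let $u:=\bQ(t_2)/\|\bQ(t_2)\|_2$. For $t\in J$ we have $\ip{\bQ(t)}{u}\ge\omega-2L\tau=\omega/2$. Since $\bQ(t)\ge0$, the point $\theta_u$ of Lemma~\ref{lem:slack} satisfies
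\[
\sum_{t\in J}\ip{\bQ(t)}{\bg(\theta_u)-\bc}\le-\sig\sum_{t\in J}\ip{\bQ(t)}{u}\le-\sig\tau\omega/2\le-5\omega R .
\]
Apply \eqref{eq:key} with $\theta=\theta_u$. Its left side is at least $-2LV\tau=-\omega V/2\ge-\omega R/2$, so
\[
-\omega R/2\le R^2+4\omega R-5\omega R .
\]
This says that $\omega\le2R$, which contradicts \eqref{eq:scales}.
\end{proof}

\section{Proof of the Lemma in Section~\ref{sec:violation}}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Let $\thhat^{t+1}:=\argmin_{\theta\in\Delta_{t+1}}D(\theta,\thmix^t)$ be the update with $h^t$ replaced by $0$. Apply \eqref{eq:three} to $\theta^{t+1}$ with $z=\thhat^{t+1}$, and to $\thhat^{t+1}$ with $z=\theta^{t+1}$. Adding the two inequalities and using \eqref{eq:pinsker} gives
\[
T\|\thhat^{t+1}-\theta^{t+1}\|_1^2\le\alpha\big[D(\thhat^{t+1},\theta^{t+1})+D(\theta^{t+1},\thhat^{t+1})\big]\le\ip{h^t}{\thhat^{t+1}-\theta^{t+1}} .
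\]
Therefore $\|\thhat^{t+1}-\theta^{t+1}\|_1\le\|h^t\|_\infty/T\le(V+\|\bQ(t)\|_2)/T$.

Let $\bw^t:=\bg^t-\bg$, so that $\|\bw^t(v)\|_2\le2\|v\|_1$. The contribution of $\bg$ telescopes:
\[
\sum_{t=1}^T\bg^t(\theta^t-\theta^{t+1})=\bg(\theta^1-\theta^{T+1})+\sum_{t=1}^T\bw^t(\theta^t-\thhat^{t+1})+\sum_{t=1}^T\bw^t(\thhat^{t+1}-\theta^{t+1}).
\]
On the right, the first term has norm at most $2L$, and the last has norm at most $2V+2\max_{t\le T}\|\bQ(t)\|_2$. Both $\theta^t$ and $\thhat^{t+1}$ are determined by $\cF^{t-1}$ and the path of episode $t$. By \eqref{eq:mean}, the middle sum therefore consists of martingale differences, each of norm at most $4L$. By \eqref{eq:azuma}, its norm is at most $4R$ with probability at least $1-\zeta$. Since $2L+2V+4R\le8R$, the lemma follows.
\end{proof}

\end{document}
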